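# The Price of Label Invariance for Convex Upper Bounds on the Log-Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

El Ghaoui's cardinality bound on the Ising log-partition function is convex, tractable, and exact on the "standard" (Curie–Weiss) models. Unlike the function it approximates, it depends on which value of each variable is called 1. We ask how accurate a tractable convex bound can be on standard models if it must not depend on this choice. We construct such a bound that is exact for every coupling $\lambda\ge0$, and has error at most $\min(C|\lambda|,|\lambda|+C)$ for $\lambda<0$, uniformly in the field and the number $n$ of variables. In zero field, the answer depends on the parity of $n$. For even $n$, our bound is exact at every coupling. For odd $n$ and $\lambda=-n^\alpha$, no tractable convex invariant bound has error $(1-\epsilon)|\lambda|$, unless the length of the shortest vector in every $d$-dimensional lattice can be approximated within $O(\sqrt d)$ in polynomial time. For bounds given by semidefinite programs of polynomial size, the same conclusion holds unconditionally.

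## 1 Introduction

### 1.1 Problem statement

We write Ising models in terms of $x=(x_0,x_1,\dots,x_n)$, where $n\ge2$, $x_0=1$, and the other entries are signs. For a symmetric matrix $Q$ of order $n+1$, the log-partition function is

$$Z(Q)=\log\sum_{x}\exp(x^TQx).$$

The *standard* model with parameter $\theta=(\lambda,h)$ is the matrix $Q_\theta$ of the form

$$x^TQ_\theta x=\lambda\Big(\sum_{i=1}^n x_i\Big)^2+h\,x_0\sum_{i=1}^n x_i .$$

Grouping the $x$'s by their number of positive entries expresses $Z(Q_\theta)$ with $n+1$ terms. El Ghaoui [1] (see also [2]) turned this observation into the *cardinality bound*. It is a tractable convex upper bound on $Z$, whose error is at most twice the $l_1$-distance to the standard models. He uses 0/1 variables, so his coupling is four times ours.

The names given to the two values of a binary variable are usually arbitrary. Renaming them according to a sign vector $s$ replaces $Q$ by the entrywise product $Q\circ ss^T$. We call this a *relabeling*, and call a function *invariant* if no relabeling changes it.

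The function $Z$ is invariant, but the cardinality bound is not. If $n$ is even and half the variables of $Q_{(0,h)}$ are relabeled, that bound becomes at least $\log\binom n{n/2}+n|h|$, while $Z$ remains $n\log(2\cosh h)$. The error has gone from zero to order $n$.

Our question is the following. *Can an upper bound that is exact on standard models be convex, tractable and invariant? If not, what is the least possible error?*

Any two of the three properties are easy to obtain. The cardinality bound has the first two, and $Z$ has the first and third. For the last two, test whether $Q$ is a relabeled standard model, return the closed form if it is, and return $n\log2+\|Q\|_1$ otherwise.

### 1.2 Prior work

Relabeled Curie–Weiss models are known in physics as Mattis models [3]. The log-determinant bound [4] is invariant, but its error is of order $n$ already at $Q=0$ [1]. The hierarchies of Risteski [5] and of Jain, Koehler and Risteski [6] are also invariant. At a fixed level, the guarantee in [6] is of order $n\|Q\|_F$, which is of order $n$ in the usual scaling $\lambda=\beta/n$. In that scaling our error is $0$ for $\beta\ge0$ and $O(|\beta|/n)$ otherwise.

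Our construction uses a device from Littlewood–Offord theory, a Fourier representation followed by Hölder's inequality [7]. Our hardness proof uses short dual vectors as certificates, following Banaszczyk [8] and Aharonov and Regev [9], and guesses an odd coordinate as in [10].

The closest hardness result we know is Del Pia's theorem [11] that 0/1 programming over polytopes of Chvátal rank one is as hard as lattice problems. There the reduction chooses the polytope, and hence the cuts. Here the inequalities are fixed in advance: they are the relabelings of a single inequality with unit coefficients. The hard instance must be an exact convex combination of them.

Section 4 applies the lower bound of Lee, Raghavendra and Steurer [12], and adapts correlation rounding [13, 5, 6] to reach a constant additive error.

### 1.3 Main results and outline

Section 2 constructs the invariant bound and proves its error estimate (Theorem 1). Section 3 shows that the leading term $|\lambda|$ of this estimate cannot be improved by any tractable convex bound, under a worst-case lattice assumption (Theorem 2). Section 4 removes the assumption for semidefinite programs. It also shows that, in zero field, quasi-polynomial size overcomes the obstruction when $|\lambda|$ is polylogarithmic (Theorem 3). Section 5 gives consequences for maximum likelihood and for the cut polytope.

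**Notation.** The norm $\|Q\|_1$ is the entrywise $l_1$-norm, $\|Q\|_F$ the Frobenius norm, and $|v|$ the Euclidean norm. The set $\mathcal E$ consists of the positive semidefinite matrices of order $n+1$ with unit diagonal, and $\psi(R)=\max_{X\in\mathcal E}\mathbf{Tr}\,RX$. Both $Z$ and $\psi$ are 1-Lipschitz for $\|\cdot\|_1$. The cut polytope is $\mathcal C_N=\mathrm{conv}\{ss^T:s\in\{\pm1\}^N\}$.

A bound is *tractable* if it can be evaluated to additive accuracy $\delta$ in time polynomial in $1/\delta$, $\|Q\|_1$ and the bit size of $Q$. The letters $c,C$ denote positive absolute constants.

We often use Gibbs' inequality. If a distribution $p$ has entropy $H(p)$ and $M=\mathbf E_p\,xx^T$, then

$$H(p)+\mathbf{Tr}\,QM\le Z(Q),\tag{1}$$

with equality for $p(x)\propto\exp(x^TQx)$.

## 2 The Invariant Bound

### 2.1 Vector labels

We relax the labels $s_i$ to unit vectors $v_0,\dots,v_n$, with Gram matrix $X\in\mathcal E$, and compare $Z(Q_\theta\circ X)$ with $Z(Q_\theta)$. With $W=\sum_{i\ge1}x_iv_i$, we have

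$$x^T(Q_\theta\circ X)x=\lambda|W|^2+h\,v_0^TW.$$

Changing the sign of $v_0$ if necessary, we may assume $h\ge0$.

Suppose $\lambda\ge0$. Every monomial in $x$ has a nonnegative sum over the cube. Hence $\exp Z(Q_\theta\circ X)$ is a power series in the $X_{ij}$ with nonnegative coefficients. Since $|X_{ij}|\le1$, we get $Z(Q_\theta\circ X)\le Z(Q_\theta)$.

Now suppose $\lambda=-\sigma^2/2<0$. Let $u\ge0$ solve $u+\sigma^2n\tanh u=h$, and put $m=\tanh u$. Then

$$\lambda|W|^2+h\,v_0^TW=\tfrac12\sigma^2n^2m^2+u\,v_0^TW-\tfrac12\sigma^2|W-nm\,v_0|^2 .$$

Let $g$ be a standard Gaussian vector and $b_j=\sigma g^Tv_j$. Using $e^{-\sigma^2|y|^2/2}=\mathbf E\,e^{\mathrm i\sigma g^Ty}$ and summing over $x$ gives

$$e^{Z(Q_\theta\circ X)}=e^{\sigma^2n^2m^2/2}\;\mathbf E\Big[e^{-\mathrm inmb_0}\prod_{j=1}^n2\cosh(uX_{0j}+\mathrm ib_j)\Big].\tag{2}$$

For $b\sim\mathcal N(0,\sigma^2)$, define

$$f(b)=(\cos b+\mathrm im\sin b)e^{-\mathrm imb},\qquad A=\mathbf E|f(b)|^n,\qquad B=\mathbf Ef(b)^n .$$

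Each factor in (2) satisfies

$$|\cosh(uX_{0j}+\mathrm ib_j)|^2=\cosh^2(uX_{0j})-\sin^2b_j\le|f(b_j)|^2\cosh^2u.$$

Every $b_j$ has the law of $b$. By Hölder's inequality, the expectation in (2) is at most $(2\cosh u)^nA$. When all the $v_j$ coincide, it equals $(2\cosh u)^nB$. Therefore

$$Z(Q_\theta\circ X)\le Z(Q_\theta)+\log(A/B).$$

If $h=0$ and $n$ is even, then $f=\cos$ and $A=B$. In general, appendix A shows that $\log(A/B)\le\min(C_0|\lambda|,|\lambda|+C_0)$ for an absolute integer $C_0\ge1$. Define

$$\mathrm{err}(\theta)=\begin{cases}0&\text{if }\lambda\ge0,\text{ or if }h=0\text{ and }n\text{ is even},\\ \min(C_0|\lambda|,\ |\lambda|+C_0)&\text{otherwise.}\end{cases}$$

We have shown that, for every $\theta$ and every $X\in\mathcal E$,

$$Z(Q_\theta\circ X)\le G(\theta):=Z(Q_\theta)+\mathrm{err}(\theta).\tag{3}$$

### 2.2 Definition and computation

For $M\in\mathcal E$, let

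$$H_\theta(M)=G(\theta)-\psi(Q_\theta\circ M).$$

This function is concave and invariant. Since $\mathbf{Tr}(Q_\theta\circ X)M=\mathbf{Tr}(Q_\theta\circ M)X$, inequalities (1) and (3) give $H(p)\le H_\theta(M)$ for every $p$ with moment matrix $M$. It follows that the *invariant bound*

$$Z_{\rm inv}(Q):=\max_{M\in\mathcal E}\Big[\mathbf{Tr}\,QM+\inf_{\theta\in\mathbf R^2}H_\theta(M)\Big]\tag{4}$$

is a convex, invariant upper bound on $Z$.

Restrict $\theta$ to a finite set $\Theta$. By the dual form of $\psi$, problem (4) becomes the semidefinite program

$$\max_{M,t,(y_\theta)}\ \mathbf{Tr}\,QM+t\ :\ M\in\mathcal E,\quad \mathrm{Diag}(y_\theta)\succeq Q_\theta\circ M,\quad t+\mathbf 1^Ty_\theta\le G(\theta)\quad(\theta\in\Theta).\tag{5}$$

Its value is at least $Z_{\rm inv}(Q)$. Given $0<\delta\le1$, we choose

$$\kappa=\frac{\delta}{2\|Q\|_1+n},\qquad\Theta=\frac{\delta}{n^2}\mathbf Z^2\cap\Big[-\frac n\kappa,\frac n\kappa\Big]^2,$$

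and show that the value is at most $Z_{\rm inv}(Q)+5\delta$. We need two facts.

First, $H_\theta\ge0$ on $\mathcal E$. Indeed, $\mathcal E$ is closed under entrywise products, so

$$\psi(Q_\theta\circ M)\le\psi(Q_\theta)\le\max_{|r|\le n}(\lambda r^2+hr)\le\max_xx^TQ_\theta x+\mathrm{err}(\theta)\le G(\theta).$$

In the third step, the maximizing $r$ is a possible value of $\sum_{i\ge1}x_i$ when $\mathrm{err}(\theta)=0$. Otherwise, rounding it to such a value costs at most $|\lambda|$.

Second, $H_\theta(I)\ge\max_x(x^TQ_\theta x-\mathbf{Tr}\,Q_\theta)\ge\max(|\lambda|,|h|)$. This holds because the maximum of a mean-zero function on the cube is at least the modulus of each of its Fourier coefficients.

Now let $(M,t)$ be optimal in (5), and put $M'=(1-\kappa)M+\kappa I$. Since $0\in\Theta$, we have $t\le n$.

- If $\theta$ lies outside the square, concavity and the two facts give $H_\theta(M')\ge n\ge t$.
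- If $\theta$ lies inside, round its coordinates toward zero to a point of $\Theta$. This does not increase $\mathrm{err}$, and moves $Q_\theta$ by at most $2\delta$. Thus $H_\theta(M)\ge t-4\delta$, and $H_\theta(M')\ge t-\kappa n-4\delta$.

Finally, $\mathbf{Tr}\,QM'\ge\mathbf{Tr}\,QM-2\kappa\|Q\|_1$. Using $M'$ in (4) proves the claim, so $Z_{\rm inv}$ is tractable.

### 2.3 Quality analysis

Fix $\theta$ and $s$, and let $R=Q-Q_\theta\circ ss^T$. Taking $X=ss^T$ in the definition of $\psi$ gives

$$Z_{\rm inv}(Q)\le G(\theta)+\max_{M\in\mathcal E}\mathbf{Tr}\,RM\le G(\theta)+\|R\|_1 .$$

Also $Z(Q)\ge Z(Q_\theta)-\|R\|_1$. This completes the proof of our first result.

**Theorem 1 (Invariant bound)** *The function $Z_{\rm inv}$ is convex, invariant and tractable. For every $Q$,*

$$0\le Z_{\rm inv}(Q)-Z(Q)\le\inf_{\theta,s}\big[\mathrm{err}(\theta)+2\|Q-Q_\theta\circ ss^T\|_1\big].$$

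*In particular, it is exact on all relabeled standard models with $\lambda\ge0$, and on all those with $h=0$ when $n$ is even.*

## 3 Links with Lattice Problems

In this section and the next, $n$ is odd and $\theta=(-\Lambda,0)$ with $\Lambda\ge1$. We regard a matrix of order $n$ as a model by adding a zero row and column. For a convex upper bound $U\ge Z$, its *error at coupling $-\Lambda$* is

$$\max_{s\in\{\pm1\}^n}\ \big[U(-\Lambda ss^T)-Z(-\Lambda ss^T)\big].$$

If $U$ is invariant, this is just its error at $Q_\theta$.

### 3.1 What an accurate bound detects

Suppose the error is at most $(1-\epsilon)\Lambda$, where $0<\epsilon\le1$. Let $N\le n$ be odd, with

$$N+\log(n+1)\le\epsilon\Lambda/4.\tag{6}$$

For a symmetric $X$ of order $N$, let $\hat X$ be the block-diagonal matrix of order $n$ with blocks $X$ and $\mathbf 1\mathbf 1^T$. Put

$$V(X)=\big(n\log2-U(-\Lambda\hat X)\big)/\Lambda.$$

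We claim that

$$V(X)\ge\epsilon\ \text{ for }X\in\mathcal C_N,\qquad V(X)\le\min_{x\in\{\pm1\}^N}x^TXx+\epsilon/4\ \text{ for all }X.\tag{7}$$

A sum of $n$ signs is odd, so $Z(-\Lambda ss^T)\le n\log2-\Lambda$. Hence $U(-\Lambda ss^T)\le n\log2-\epsilon\Lambda$ for every $s$. If $X\in\mathcal C_N$, then $\hat X\in\mathcal C_n$, as one sees by giving the last $n-N$ variables a common independent random sign. Convexity of $U$ gives the first inequality.

For the second, fix the first $N$ variables at $x$, and sum over the balanced values of the others. There are at least $2^{n-N}/(n+1)$ of these, so

$$U(-\Lambda\hat X)\ge Z(-\Lambda\hat X)\ge-\Lambda x^TXx+n\log2-N-\log(n+1).$$

Now apply (6).

### 3.2 The reduction

An instance of $\mathrm{GapSVP}_\gamma$ consists of a basis $b_1,\dots,b_d$ of a lattice $\mathcal L\subseteq\mathbf Z^d$ and a rational $r>0$. It is a *yes* instance if some nonzero lattice vector has length at most $r$. It is a *no* instance if all have length greater than $\gamma r$. No polynomial-time algorithm is known for any polynomial $\gamma$, and the absence of one is a basic assumption of lattice cryptography [14]. We may assume $d\ge2$ and $r\ge1$.

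Fix a rational $\eta\in(0,1]$, and let $\gamma=\sqrt{32d/\eta}$. In polynomial time, we will build an odd $N$ and rational symmetric matrices $X_1,\dots,X_d$ of order $N$, with entries in $[-1,1]$, such that

$$\begin{aligned}\textit{yes}&\ \Longrightarrow\ x^TX_jx\le\eta\ \text{ for some }j\text{ and some }x\in\{\pm1\}^N,\\ \textit{no}&\ \Longrightarrow\ X_j\in\mathcal C_N\ \text{ for every }j.\end{aligned}\tag{8}$$

Integer certificates for *no* instances may have exponentially large coefficients. We first make the coefficients polynomial by reducing modulo 1, and then make them $\pm1$ by duplicating variables.

**A quadratic form.** Fix $j$, and put $\rho=r\sqrt{32/\eta}$. Let $b_1^*,\dots,b_d^*$ be the dual basis, which generates the dual lattice $\mathcal L^*$. Let $\ell$ be least with $2^\ell>\sqrt d\max_i|b_i|+1$. Define

$$g_*=b_j^*/4,\qquad\mathcal G=\{g_*\}\cup\{2^lb_i^*:\ 1\le i\le d,\ 0\le l<\ell\},\qquad q=|\mathcal G|.$$

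Let $P$ be the $d\times p$ matrix whose columns are all the vectors $\pm2^le_i$ with $1\le2^l\le r$. For $g\in\mathcal G$, let $\alpha_g\in[0,1)^p$ be the entrywise fractional part of $P^Tg$.

Take $k=1+p+pq$ variables $z_1,\dots,z_k$. Arrange the $k-1$ linear forms $(z_1+z_i)/2$, $i\ge2$, into vectors $\xi$ and $\zeta_g$ ($g\in\mathcal G$), each of length $p$. When $z$ is a sign vector with $z_1=1$, these are arbitrary 0/1 vectors. Define linear forms $R_g$ and a rational symmetric matrix $\Gamma$ by

$$R_g(z)=\alpha_g^T\xi-\mathbf 1^T\zeta_g-\tfrac14z_1\,1_{\{g=g_*\}},$$

$$z^T\Gamma z=32q\sum_{g\in\mathcal G}R_g(z)^2+\frac{16}{\rho^2}|P\xi|^2+\delta|z|^2,\qquad\delta=\frac\eta{2k}.$$

The entries of $\alpha_g$ and of $P/\rho$ have modulus at most 1. Hence both $k$ and the *value* of $\mathbf{Tr}\,\Gamma$ are polynomial in the input length. Let $T\ge1$ be a polynomially bounded integer that exceeds this trace for every $j$.

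**Yes instances.** Let $y$ be a shortest nonzero lattice vector. Some coordinate $y^Tb_j^*$ is odd, since otherwise $y/2\in\mathcal L$. Take this $j$. Replacing $y$ by $-y$ if necessary, we may assume that the coordinate is 1 modulo 4.

Set $z_1=1$, and choose bits $\xi$ with $P\xi=y$. Then $\alpha_g^T\xi\equiv g^Ty\pmod1$, which is $1/4$ for $g=g_*$ and $0$ otherwise. Since $0\le\alpha_g^T\xi\le p$, we can choose bits $\zeta_g$ that make every $R_g$ vanish. The resulting sign vector satisfies

$$z^T\Gamma z\le16r^2/\rho^2+k\delta=\eta.\tag{9}$$

**No instances.** Now $j$ is arbitrary, and every nonzero lattice vector is longer than $\rho\sqrt d$. Appendix B provides a random vector $w$ with

$$w\in g_*+\mathcal L^*,\qquad|w|\le\sqrt d/\rho,\qquad\mathbf E\,ww^T\preceq I/(2\rho^2).\tag{10}$$

The coordinates $b_i^T(w-g_*)$ are integers of modulus less than $2^\ell$. Expanding them in binary gives $w=\sum_gc_g\,g$, with $c_g\in\{0,\pm1\}$ and $c_{g_*}=1$. Define a random vector $a\in\mathbf R^k$ by

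$$a^Tz=4\Big(\sum_gc_gR_g(z)-w^TP\xi\Big).$$

Inside the parentheses, the coefficient vector of $\xi$ is

$$\sum_gc_g\alpha_g-P^Tw=\sum_gc_g(\alpha_g-P^Tg).$$

The right side shows that it is integral. The left side shows that its entries have modulus at most $q+\sqrt d$. The coefficients of the $\zeta_g$ lie in $\{0,\pm1\}$. Thus $a^Tz$ is $-z_1$ plus an integer combination of the forms $2(z_1+z_i)$, and

$$a\in e_1+2\mathbf Z^k,\qquad\|a\|_\infty\le2k(q+d).$$

By Cauchy–Schwarz and (10), every real $z$ satisfies

$$\mathbf E(a^Tz)^2\le32q\sum_gR_g(z)^2+32\,\mathbf E(w^TP\xi)^2\le z^T(\Gamma-\delta I)z.$$

So $\Gamma'=\Gamma-\mathbf E\,aa^T$ satisfies $\Gamma'\succeq\delta I$ and $\mathbf{Tr}\,\Gamma'\le T$. By appendix C, $\Gamma'$ is the second-moment matrix of a centered random vector $a'\in2\mathbf Z^k$ with $\|a'\|_\infty\le3k^2T/\delta+1$.

Let $K$ be the least even integer exceeding $2k(q+d)+3k^2T/\delta+1$. It is polynomially bounded and computable from the input. Taking $a'$ independent of $a$, the sum $\bar a=a+a'$ satisfies

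$$\bar a\in e_1+2\mathbf Z^k,\qquad\|\bar a\|_\infty\le K,\qquad\mathbf E\,\bar a\bar a^T=\Gamma.\tag{11}$$

**Unit coefficients.** Split $N=kK+1$ indices into $k$ blocks, of sizes $K_1=K+1$ and $K_2=\dots=K_k=K$. Define $X_j$ to have unit diagonal, and off-diagonal entries

$$\frac{\Gamma_{ii'}}{K_iK_{i'}}\ \text{ between blocks }i\ne i',\qquad\frac{\Gamma_{ii}-K_i}{K_i(K_i-1)}\ \text{ within block }i.$$

These lie in $[-1,1]$, since $K\ge T$. If $x$ equals $z_i$ throughout block $i$, for each $i$, then $x^TX_jx=z^T\Gamma z$. With (9), this proves the first line of (8).

In a *no* instance, draw $\bar a$ as in (11). Then, independently for each $i$, fill block $i$ with uniformly random signs that sum to $\bar a_i$. This is possible because $|\bar a_i|\le K_i$ and $\bar a_i\equiv K_i\pmod2$. Given $\bar a$, a sign in block $i$ has mean $\bar a_i/K_i$, and the product of two distinct signs in that block has mean $(\bar a_i^2-K_i)/(K_i(K_i-1))$. The resulting vector $s$ therefore has $\mathbf E\,ss^T=X_j$. This proves the second line of (8).

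### 3.3 The lower bound

Fix rationals $\alpha>0$ and $\epsilon\in(0,1]$, and apply (8) with $\eta=\epsilon/4$. For $\Lambda=\lceil n^\alpha\rceil$, condition (6) holds for some odd $n\ge N$ polynomial in $N$. By (7), $\min_jV(X_j)$ is at most $\epsilon/2$ in a *yes* instance, and at least $\epsilon$ in a *no* instance. Thus $d$ evaluations of $U$, at matrices of polynomial norm, decide the instance. Since $\sqrt{128}<12$, we obtain the following.

**Theorem 2 (Price of invariance)** *Fix rationals $\alpha>0$ and $\epsilon\in(0,1]$, and let $\Lambda=\lceil n^\alpha\rceil$. Suppose that some tractable convex upper bound has error at most $(1-\epsilon)\Lambda$ at coupling $-\Lambda$, for all large odd $n$. Then $\mathrm{GapSVP}_\gamma$ with $\gamma=12\sqrt{d/\epsilon}$ is solvable in polynomial time.*

The error of $Z_{\rm inv}$ is at most $\Lambda+C_0$, so its leading constant is optimal under the lattice assumption.

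## 4 The Case of Semidefinite Bounds

We say that $U$ has *semidefinite size* at most $D$ if its epigraph is an affine image of an affine slice of the cone of positive semidefinite matrices of order $D$.

### 4.1 Strong coupling

Let $U$ have size $D$, and keep the assumptions of section 3.1. The set $\mathcal K=\{X:V(X)\ge\epsilon\}$ is a slice of the epigraph, so it too has a representation of size $D$. By (7), it contains every $ss^T$, and each affine function $X\mapsto x^TXx-\epsilon/2$ is nonnegative on it.

The factorization argument of [15] now applies. Restrict to the smallest face of the semidefinite cone containing the lifted set. By conic duality, each of these functions equals $\mathbf{Tr}\,B_xY+c_x$ in terms of the lifted variable $Y$, with $B_x\succeq0$ and $c_x\ge0$. Hence the matrix

$$\big[(s^Tx)^2-\epsilon/2\big]_{s,x\in\{\pm1\}^N}\tag{12}$$

has positive semidefinite rank at most $D+1$.

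We use two published facts, for $k$ even.

- (Grigoriev, Blekherman; see [16, Theorem 2.4].) Suppose a quadratic polynomial in $\sum_i\xi_i$ agrees on $\{0,1\}^k$ with a sum of squares of polynomials of degree at most $k/2$. Then it is nonnegative on the real interval $[k/2-1,k/2+1]$.
- ([12, Theorem 1.8].) Suppose $\varphi\ge0$ on $\{0,1\}^k$ is not such a sum of squares, and $l\ge2k$. Then the matrix $[\varphi(\xi_S)]$, indexed by the $k$-subsets $S$ of $\{1,\dots,l\}$ and by $\xi\in\{0,1\}^l$, has positive semidefinite rank at least $c_\varphi(l/\log l)^{k/4}$, where $c_\varphi>0$.

Take $\varphi(\xi)=(4\sum_i\xi_i-2k-1)^2-\epsilon/2$. It is positive on the cube and negative at $\sum_i\xi_i=k/2+1/4$. By the first fact, the second applies to it. For $N=2l+1$, the sign vectors

$$x=(2\xi-\mathbf 1,\ 2\xi-\mathbf 1,\ -1),\qquad s=(\mathbf 1,\ 2\cdot\mathbf 1_S-\mathbf 1,\ 1)$$

satisfy $s^Tx=4\sum_{i\in S}\xi_i-2k-1$. So $[\varphi(\xi_S)]$ is a submatrix of (12). When $\Lambda=\lceil n^\alpha\rceil$, condition (6) allows $N$ of order $n^{\min(\alpha,1)}$. Since $k$ is arbitrary, $D$ grows faster than every polynomial in $n$.

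### 4.2 Moderate coupling

Let $0<\delta\le1$ and $L=\Lambda+\log(n+1)$. Put $Z_0=Z(-\Lambda\mathbf 1\mathbf 1^T)$, so that $Z_0\ge n\log2-L$.

A *pseudo-expectation* of degree $2t+2$ is a linear functional $\tilde{\mathbf E}$ on the polynomials of degree at most $2t+2$ on $\{\pm1\}^n$, which is nonnegative on squares and has $\tilde{\mathbf E}1=1$. Let $\mathcal E_t$ be the set of the corresponding matrices $\tilde{\mathbf E}\,ss^T$. We show that, for some $t=O(L^6\delta^{-2}\log(nL/\delta))$,

$$Z(-\Lambda X)\le Z_0+\delta\quad\text{for all }X\in\mathcal E_t.\tag{13}$$

We may assume $Z(-\Lambda X)\ge Z_0$. Let $p$ be the Gibbs distribution of $-\Lambda X$, and $M$ its moment matrix, of order $n$. Equality in (1) gives

$$\big(n\log2-H(p)\big)+\Lambda\,\mathbf{Tr}\,MX\le L,$$

and both terms on the left are nonnegative.

By the Hanson–Wright inequality [17], there is $c>0$ such that $Z(R)\le(n+1)\log2$ whenever $R$ has zero diagonal and $\|R\|_F\le c$. Apply (1) with such an $R$ proportional to $M-I$. This gives $\|M-I\|_F\le C_1L$, for an absolute constant $C_1\ge1$.

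We now condition $\tilde{\mathbf E}$ on one variable at a time. That is, we reweight by $(1\pm s_i)/2$ with probability $\tilde{\mathbf E}(1\pm s_i)/2$, which lowers the degree by two. Let $\mu$ and $\Sigma\succeq0$ be the random mean and covariance after $j$ steps, so that $X=\mathbf E(\mu\mu^T+\Sigma)$. Put

$$T_j=\mathbf E\,\mathbf{Tr}\,\Sigma,\qquad F_j=\mathbf E\|\Sigma\|_F\le T_j.$$

Conditioning on $s_i$ lowers the trace by $\sum_l\Sigma_{il}^2/\Sigma_{ii}$ in expectation. We always choose the best $i$, for which this is at least $\|\Sigma\|_F^2/\mathbf{Tr}\,\Sigma$; if $\Sigma=0$ we do nothing. By Cauchy–Schwarz,

$$T_{j+1}\le T_j-F_j^2/T_j.\tag{14}$$

Drawing independent signs with means $\mu$ shows that $Y_j=\mathbf E[\mu\mu^T+\mathrm{Diag}(\Sigma_{11},\dots,\Sigma_{nn})]$ lies in $\mathcal C_n$. Moreover,

$$\mathbf{Tr}\,M(Y_j-X)=\mathbf E\,\mathbf{Tr}(I-M)\Sigma\le C_1LF_j.$$

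This has two consequences. First, by convexity of $Z$ and (1),

$$Z_0\ge Z(-\Lambda Y_j)\ge H(p)-\Lambda\,\mathbf{Tr}\,MY_j\ge Z(-\Lambda X)-C_1L^2F_j.$$

So it suffices to reach $F_j\le\eta:=\delta/(C_1L^2)$. Second,

$$T_j\le\mathbf{Tr}\,MY_j\le L+C_1LF_j.$$

While $F_j>\eta$, this gives $T_j\le2C_1LF_j/\eta$, and (14) yields

$$T_{j+1}\le\big(1-(\eta/2C_1L)^2\big)T_j.$$

As $T_0\le n$, we reach $F_j\le\eta$ within $t=\lceil(2C_1L/\eta)^2\log(n/\eta)\rceil$ steps. This proves (13).

Consequently, $U(Q)=Z_0+\delta+\min_{X\in\mathcal E_t}\|Q+\Lambda X\|_1$ is a convex, invariant upper bound. It has size $n^{O(t)}$, and its error at coupling $-\Lambda$ is at most $\delta$.

### 4.3 Summary

**Theorem 3 (Semidefinite bounds)** *Let $n$ be odd.*

*(a) Fix $\alpha>0$ and $\epsilon\in(0,1]$, and let $\Lambda=\lceil n^\alpha\rceil$. Every upper bound with error at most $(1-\epsilon)\Lambda$ at coupling $-\Lambda$ has semidefinite size $n^{\omega(1)}$.*

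*(b) For all $\Lambda\ge1$ and $0<\delta\le1$, there is an invariant upper bound with error at most $\delta$ at coupling $-\Lambda$, and semidefinite size $\exp(\mathrm{poly}(\Lambda,\log n,1/\delta))$.*

## 5 Extensions

### 5.1 Maximum likelihood with unknown labels

Let $S$ be an empirical moment matrix. For a given $\theta$, let $X$ attain $\psi(Q_\theta\circ S)$, and set $\hat Q=Q_\theta\circ X$. By (3),

$$Z(\hat Q)-\mathbf{Tr}\,\hat QS\le\min_s\big[Z(Q_\theta\circ ss^T)-\mathbf{Tr}(Q_\theta\circ ss^T)S\big]+\mathrm{err}(\theta).$$

One semidefinite program thus yields a model whose true average log-likelihood is at least that of the best of the $2^n$ labelings, minus $\mathrm{err}(\theta)$.

### 5.2 Clique inequalities for the cut polytope

For the stable set polytope, the theta body is a tractable relaxation that satisfies all clique inequalities [18]. For the cut polytope with $N$ odd, the clique inequality on all $N$ nodes and its switchings read $s^TYs\ge1$, $s\in\{\pm1\}^N$. Positive semidefiniteness gives only $s^TYs\ge0$.

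Fix a rational $\eta\in(0,1/2]$. Suppose a set $\mathcal K\supseteq\mathcal C_N$ satisfies all the inequalities $s^TYs\ge2\eta$. By (8), $\min_j\inf_{Y\in\mathcal K}\mathbf{Tr}\,X_jY$ is at most $\eta$ in a *yes* instance, and at least $2\eta$ in a *no* instance.

Under the lattice assumption, the cut polytope therefore has no analogue of the theta body. No relaxation admitting polynomial-time linear optimization satisfies these inequalities, even with a fixed positive constant in place of 1.

### 5.3 Remaining questions

Our upper and lower bounds match to leading order at polynomially large coupling. We have not determined whether exactness is possible for all small negative $\lambda$, where Theorem 1 leaves an error $O(|\lambda|)$. We have proved Theorem 3(b) only in zero field.

## A The Ratio $A/B$

Let $\nu=1-m^2$ and $\tau=n\nu$. Then $|f(b)|^2=1-\nu\sin^2b$, so $|f(b)|^n\le e^{-\tau\sin^2b/2}$. The density of $b$ modulo $\pi$ is at most $1/\pi+1/(\sigma\sqrt{2\pi})$. Therefore

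$$A\le\mathbf E\,e^{-\tau\sin^2b/2}\le C(1+1/\sigma)(1+\tau)^{-1/2}.\tag{15}$$

**A bound for all $\sigma$.** Let $S$ be a sum of $n$ independent signs of mean $m$. Then $f^n$ is the characteristic function of $S-nm$, so $B=\mathbf E\,e^{-|\lambda|(S-nm)^2}$. Since $S$ has variance $\tau$, Chebyshev's inequality shows that its mode has probability at least $c(1+\tau)^{-1/2}$.

The value nearest to the mean has at least a quarter of this probability. To see this, pass to a binomial variable with parameter $p\le1/2$, and let $k$ be the integer nearest to $np$. A mode lies in $\{\lfloor np\rfloor,\lceil np\rceil\}$. If it is $k+1$ or $k-1$, its probability divided by that of $k$ is, respectively,

$$\frac{(n-k)p}{(k+1)(1-p)}\le2\qquad\text{or}\qquad\frac{k(1-p)}{(n-k+1)p}\le4 .$$

In the second case we used $k\le2np$ and $k\le(n+1)/2$.

The value of $S$ nearest to $nm$ is within distance 1 of it. Hence $B\ge ce^{-|\lambda|}(1+\tau)^{-1/2}$, and

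$$\log(A/B)\le|\lambda|+\log\big(C(1+1/\sigma)\big).\tag{16}$$

**A bound for $\sigma\le1$.** For $|b|\le1$, the argument $\omega$ of $f$ satisfies

$$\omega(0)=0,\qquad\omega'(b)=\frac{m\nu\sin^2b}{1-\nu\sin^2b}.$$

Thus $|n\omega(b)|\le C\tau|b|^3$, and

$$|f|^n-\mathrm{Re}\,f^n\le C\tau^2b^6e^{-\tau b^2/3}\le Cb^2e^{-\tau b^2/4}.$$

This region contributes at most $C\sigma^2(1+\tau\sigma^2)^{-3/2}$ to $A-B$.

On $|b|>1$, the density of $b$ is at most $\sqrt2e^{-1/(4\sigma^2)}$ times the density of $\mathcal N(0,2\sigma^2)$. By the second inequality in (15), this region contributes at most $C\sigma^2(1+\tau)^{-1/2}$.

Finally, $|f(b)|^n\ge e^{-C\tau b^2}\ge c$ on the interval $|b|\le\sigma(1+\tau\sigma^2)^{-1/2}$. Hence $A\ge c(1+\tau\sigma^2)^{-1/2}$, and so $A-B\le C\sigma^2A$.

It follows that $\log(A/B)\le C|\lambda|$ when $\sigma$ is below an absolute constant. Using (16) for the remaining values of $\sigma$ gives $\log(A/B)\le\min(C_0|\lambda|,|\lambda|+C_0)$.

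## B Short Vectors in a Dual Coset

We prove (10) for an arbitrary coset of $\mathcal L^*$. After scaling, we may assume $\rho=1$.

Banaszczyk [8, Lemma 1.5] proved that, in any $d$-dimensional lattice, the vectors with $|y|>\sqrt d$ carry at most a fraction $(\sqrt{2\pi e}\,e^{-\pi})^d<0.18^d$ of the sum $\sum_ye^{-\pi|y|^2}$. Here these are all the nonzero vectors. Since $d\ge2$, their total mass is below $0.04$.

Poisson summation gives, for every $v\in\mathbf R^d$,

$$\sum_{w\in v+\mathcal L^*}e^{-\pi|w|^2}=\det(\mathcal L)\sum_{y\in\mathcal L}e^{-\pi|y|^2}\cos(2\pi v^Ty).$$

The masses of any two cosets are therefore within a factor $1.1$.

Draw $w$ from the given coset with probability proportional to $e^{-\pi|w|^2}$. Completing the square gives $\mathbf E\,e^{2\pi v^Tw}\le1.1\,e^{\pi|v|^2}$ for all $v$. For $|v|^2=1/\pi$,

$$1+2\pi^2\,\mathbf E(v^Tw)^2\le\mathbf E\cosh(2\pi v^Tw)\le1.1e<3.$$

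Hence $\mathbf E\,ww^T\preceq I/\pi$. By Markov's inequality, $|w|\le\sqrt d$ with probability at least $1-1/\pi$. Conditioning on this event gives $\mathbf E\,ww^T\preceq I/(\pi-1)\preceq I/2$.

## C Even Vectors with Prescribed Second Moments

Let $\Gamma'\succeq\delta I$ have order $k$, with $k\delta\le1/2$ and $\mathbf{Tr}\,\Gamma'\le T$, where $T\ge1$. Write $\Gamma'-\delta I=\sum_{i=1}^ku_iu_i^T$, so that $|u_i|\le\sqrt T$. Put $t=3k^2\sqrt T/\delta$, and choose $a_i\in2\mathbf Z^k$ with $\|a_i-tu_i\|_\infty\le1$. The matrix

$$\Delta=\Gamma'-t^{-2}\sum_ia_ia_i^T$$

differs from $\delta I$ by at most $k(2\sqrt T/t+t^{-2})\le\delta/k$ in each entry. So $\Delta$ is diagonally dominant, with trace at most 1.

It follows that $\Delta$ is a nonnegative combination of matrices $vv^T$, with $v$ of the form $2e_i$ or $2e_i\pm2e_{i'}$. Comparing traces shows that the total weight is at most $1/4$. The vectors $a_i$ have total weight $kt^{-2}\le1/2$.

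Use all these weights as probabilities, place the remaining mass at $0$, and multiply by an independent random sign. The result is a centered vector $a'\in2\mathbf Z^k$ with $\mathbf E\,a'a'^T=\Gamma'$ and $\|a'\|_\infty\le3k^2T/\delta+1$.
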